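# The Cost of Computing over the Reals: An Entropy Power Inequality for Compute–Forward

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim, Feng, Pastore, Nazer, and Gastpar derive compute–forward rates over the reals from rates over a large prime field. This paper asks how far their real-field rates can be improved. On any $K$-user memoryless multiple-access channel, we show that a common rate $C>0$ achievable in characteristic $\mathsf q$ yields the region $\sum_k 2^{2R_k/d}\le 2^{2C/d}$ for real sums, where $d=C/\log \mathsf q$. For the modulo-$\mathsf q$ adder with symmetric noise, a converse for arbitrary codes shows that this is the capacity region, up to an additive gap that vanishes as the prime $\mathsf q$ grows with $K$ fixed. In particular, with two users and a fixed corruption probability $\theta<1$, their sum rate can be improved by $\theta+o(1)$ bits and no more. The converse rests on an asymptotically sharp entropy power inequality for finitely supported random variables in an arbitrary abelian group, in which dimension is measured by dilation by a large integer.

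**Index Terms.** Compute–forward, computation capacity, entropy power inequality, multiple-access channel, sums of dilates.

## I. Introduction

In compute–forward [2], a receiver decodes a linear combination of the transmitted messages. Building on work of Padakandla and Pradhan [4], Lim *et al.* [1] formulated this problem for general memoryless multiple-access channels (MACs). Each user embeds its message injectively into a vector space, and the field of that space need not be related to the channel. Their main rate expression is

$$R_k<H(U_k)-H(W|Y),\tag{1}$$

where $W$ is a linear combination of independent auxiliary random variables $U_k$. They prove (1) over finite fields, and transfer it to the reals by choosing a prime so large that no wraparound occurs. The framework was extended to more users and more combinations in [5], [6].

The transfer has a cost. Over a finite field, $H(W)$ can equal $H(U_k)$. Over the integers, the entropy of a sum of two independent high-entropy variables exceeds their average entropy by about half a bit or more [9], [10]. It is not clear that a code must pay this half bit in every channel use, since an entire message can be embedded as a single integer.

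In this paper, we determine the cost for the standard finite-field MAC, in the limit of a large prime field. Theorem 1 shows that, on any MAC, it suffices to pay once per *decoded field symbol*. Theorem 2 shows that, on the adder with symmetric noise, no code pays asymptotically less. The resulting region has the form of Shannon's entropy power inequality (EPI) in a fractional dimension.

To our knowledge, the only earlier outer bound for arbitrary codes on this channel is the cut-set bound, which does not depend on the field. Nazer and Gastpar [2] suggested that a mismatch between the desired function and the channel might lead to tighter bounds. Sen, Lim, and Kim [7] proved a converse for the random nested linear ensemble. Sun [8] recently used sumset inequalities to rule out the cut-set bound in a distributed source coding problem.

Our converse needs a discrete EPI whose gain grows linearly with the blocklength, with the sharp constant and with no assumption on the codebooks. The inequalities of Tao [9] and Wang [10] gain half a bit in total, while the multidimensional result of [11] assumes log-concavity. Theorem 3 supplies the inequality we need. It measures dimension through $H(V+\lambda V')-H(V)$, where $V'$ is an independent copy of $V$. Bukh [12] bounded such sums of dilates for sets, and entropic versions appear in [13] and [14, Lemma A.3]. Those bounds have the right order in $\lambda$ but lose a constant factor.

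Several ideas in the proofs are borrowed. Expanding $\lambda$ into digits is due to Bukh [12]. Green, Manners, and Tao [15] used a dilation to expose the entropy of a residue. Minimizing a penalized entropy functional and testing the minimizer against its conditional laws is the method of Gowers, Green, Manners, and Tao [16]. Lemma 1(b) is modeled on Zamir's proof of the Fisher information inequality [17]. The step that yields the full EPI is an average over convolution scales, which takes the place of Gaussian extremizers.

Our notation follows [1]. Logarithms are to base two, $h_2$ is the binary entropy function, and $[x]^+=\max\{x,0\}$. We write $H(\alpha)$ for the entropy of a pmf $\alpha$. The all-ones vector is $\mathbf 1$, and the standard basis vectors are $\mathbf e_k$. Ceilings and inequalities of vectors are taken coordinatewise.

## II. Problem Statement

Fix a $K$-user memoryless MAC and a field $\mathbb F$. A code of blocklength $n$ consists of

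- independent uniform messages $M_k$, each taking $\lceil 2^{nR_k}\rceil$ values,
- for each user, an injective embedding $u_k^n(m_k)\in\mathbb F^n$ and a codeword $x_k^n(m_k)\in\mathcal X_k^n$, and
- a decoder that estimates $W^n=\sum_k u_k^n(M_k)$ from $Y^n$.

The *computation capacity region* $\mathcal C_{\mathbb F}$ is the closure of the set of rate tuples achievable with vanishing average probability of error. This is the problem of [1, Section II] for one linear combination with nonzero coefficients, since the coefficients can be absorbed into the embeddings. When $\mathbb F=\mathbb R$, we may embed into $\mathbb Z^r$ for any $r$, because $\mathbb Z^r$ is isomorphic to a subgroup of $\mathbb R$.

For $K=2$, let $\mathcal R_{\mathsf{JT}}$ be the union of the regions in [1, Theorems 2 and 3] over all auxiliaries, symbol mappings, and nonzero integer coefficients $a_1,a_2$. With $W=a_1U_1+a_2U_2$, it has three parts:

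1. the region (1), for finitely supported integer-valued $U_k$;
2. the region $R_k<h(U_k)-h(W|Y)+\log\gcd(a_1,a_2)$, for continuous $U_k$;
3. a multiple-access region, in which $R_1+R_2<I(X_1,X_2;Y)$.

For a prime $\mathsf q$ and $\theta\in[0,1)$, the *symmetric adder MAC* is

$$Y=X_1\oplus\cdots\oplus X_K\oplus Z,\qquad Z=E\tilde Z,\tag{2}$$

over $\mathbb F_{\mathsf q}$, where $E\sim\mathrm{Bern}(\theta)$ and $\tilde Z\sim\mathrm{Unif}(\mathbb F_{\mathsf q})$ are independent. The quantity $C=\log \mathsf q-H(Z)$ is positive and satisfies

$$(1-\theta)\log \mathsf q-h_2(\theta)\le C\le(1-\theta)\log \mathsf q.\tag{3}$$

The cut-set bound is $R_k\le C$ for every field. Over $\mathbb F_{\mathsf q}$, a shared linear code attains it for all users at once [3].

## III. Main Results

### A. Computing Real Sums

For $C,d>0$, define the *entropy power region*

$$\mathcal R_{\mathsf{EP}}(C,d):=\Big\{(R_1,\dots,R_K)\in\mathbb R_+^K:\ \sum_{k:R_k>0}2^{2R_k/d}\le 2^{2C/d}\Big\}.$$

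Equivalently, $R_k\le[C+\frac d2\log\alpha_k]^+$ for all $k$ and some pmf $\alpha$.

**Theorem 1 (From Finite Fields to the Reals).** *Consider any $K$-user memoryless MAC and a finite field $\mathbb F$ of characteristic $\mathsf q$. If $(C,\dots,C)\in\mathcal C_{\mathbb F}$ with $C>0$, then*

$$\mathcal R_{\mathsf{EP}}(C,\,C/\log \mathsf q)\subseteq\mathcal C_{\mathbb R}.$$

The proof is given in Section IV.

*Remark 1.* The common rate $C\,[1-\frac{\log K}{2\log \mathsf q}]^+$ is thus available over the reals. Hence a common rate that is available in infinitely many characteristics is available over the reals with no loss.

**Theorem 2 (Capacity Region of the Symmetric Adder).** *For every $K\ge2$ and $\epsilon>0$ there is a $\mathsf q_0(K,\epsilon)$ such that, for every prime $\mathsf q\ge \mathsf q_0$ and every $\theta\in[0,1)$, the channel (2) satisfies*

$$\mathcal R_{\mathsf{EP}}(C,d)\subseteq\mathcal C_{\mathbb R}\subseteq\mathcal R_{\mathsf{EP}}(C+\epsilon,d),$$

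*where $C=\log \mathsf q-H(Z)$ and $d=C/\log \mathsf q$.*

The two regions differ by at most $\epsilon$ bits per user. The next result compares them with [1].

**Corollary 1.** *For the channel (2), fix $K=2$ and $\theta\in[0,1)$, and let the prime $\mathsf q$ tend to infinity. Then*

$$\sup_{\mathcal R_{\mathsf{JT}}}(R_1+R_2)=2C-1+o(1),\qquad \max_{\mathcal C_{\mathbb R}}(R_1+R_2)=2C-1+\theta+o(1).$$

Thus the real-field sum rate of [1] is asymptotically optimal among all codes when $\theta=0$, and falls short by $\theta$ bits otherwise. Theorem 2 and Corollary 1 are proved in Section VI.

*Example 1.* The inner bound is not exact for every prime. Take $\mathsf q=K=2$ and $\theta=0$. Theorem 1 gives the common rate $1/2$, whereas (1) with $X_k=U_k\sim\mathrm{Bern}(1/4)$ gives $h_2(1/4)-\frac58h_2(1/10)\approx0.518$.

### B. An Entropy Power Inequality in Abelian Groups

**Definition 1.** Let $V$ be a finitely supported random variable in an abelian group, and let $V'$ be an independent copy. For an integer $\lambda\ge2$, set

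$$\dim_\lambda(V):=\frac{H(V+\lambda V')-H(V)}{\log\lambda}.$$

**Theorem 3 (Entropy Power Inequality).** *For every $K\ge1$ and $\epsilon>0$ there is a $\lambda_0(K,\epsilon)$ with the following property. Let $\lambda\ge\lambda_0$ be an integer, and let $V_1,\dots,V_K$ be independent, finitely supported random variables in any abelian group, with $\dim_\lambda(V_k)\ge d\ge0$ for all $k$. Then, for every pmf $\alpha$ on $[1:K]$,*

$$H\Big(\sum_kV_k\Big)\ge\sum_k\alpha_kH(V_k)+\frac d2\big(H(\alpha)-\epsilon\big).\tag{4}$$

*For $d>0$, this is equivalent to*

$$2^{2H(V_1+\cdots+V_K)/d}\ge2^{-\epsilon}\sum_k2^{2H(V_k)/d}.\tag{5}$$

The proof is given in Section V. The threshold $\lambda_0$ depends on neither the group nor $d$, which is what allows us to apply the theorem to codes.

As with Lieb's form of the classical EPI [18], the equivalence of (4) and (5) follows from the identity

$$\sum_k\alpha_kr_k+\frac d2H(\alpha)=\frac d2\Big(\log\sum_k2^{2r_k/d}-D(\alpha\|\pi)\Big),\qquad \pi_k\propto2^{2r_k/d}.\tag{6}$$

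*Remark 2.* Theorem 3 implies Shannon's EPI for compactly supported real variables with finite differential entropies. Quantize such a variable $X$ ever more finely. By [1, Lemmas 4 and 5], its $\dim_\lambda$ tends to $(h(X+\lambda X')-h(X))/\log\lambda\ge1$, and the entropy differences in (4) tend to differences of differential entropies. Then let $\lambda\to\infty$.

## IV. Proof of Theorem 1

We first code for the noiseless adder, and then simulate that adder on the given channel.

**Step 1: The noiseless adder.** Let $\theta=0$ in (2). Take independent, finitely supported, integer-valued $U_k$, and put $X_k=U_k\bmod \mathsf q$ and $W=\sum_kU_k$. We claim that the rates $[H(U_k)-H(W|Y)]^+$ form a point of $\mathcal C_{\mathbb R}$. This is the $K$-user form of (1) (see [5], [6]), and we include a short proof.

Draw the sequences $U_k^n$ i.i.d. Fix $\delta>0$ and a prime $p$ with

$$0\le\log p-n(H(W|Y)+\delta)\le2.$$

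Let $\sigma(u^n)=\sum_ic_iu_i\bmod p$, where the $c_i$ are independent and uniform. For large $n$, distinct values of $W^n$ remain distinct modulo $p$, so they collide under $\sigma$ with probability $1/p$. With probability tending to one, $W^n$ lies in a list of at most $2^{n(H(W|Y)+\delta/2)}$ sequences determined by $Y^n$. Hence, for some fixed $\sigma$, the pair $(Y^n,\sigma(W^n))$ determines $W^n$ with vanishing error probability.

Now condition on the type of each $U_k^n$ and on each $\sigma(U_k^n)$. The sequences remain independent, each is uniform on its cell, and $\sigma(W^n)$ becomes a known constant. For large $n$, the cells of user $k$ that are smaller than $2^{n(H(U_k)-H(W|Y)-3\delta)}$ contain at most $2^{n(H(U_k)-\delta)}$ sequences in total. Their total probability therefore vanishes.

Consequently, there is a tuple of nonempty cells, none of them small, with vanishing conditional error probability. Use these cells as codebooks. Passing to uniformly random subsets adjusts their sizes without changing the expected error probability. This proves the claim.

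For a pmf $\alpha$ with positive entries, take $U_k\sim\mathrm{Bin}(\lceil\alpha_kt\rceil,1/2)$ and let $t\to\infty$. Then $H(Y)\to\log \mathsf q$. Since $H(\mathrm{Bin}(t,1/2))=\frac12\log(\pi et/2)+o(1)$,

$$H(U_k)-H(W|Y)=H(Y)+H(U_k)-H(W)\longrightarrow\log \mathsf q+\tfrac12\log\alpha_k.$$

Taking the closure shows that $\mathcal R_{\mathsf{EP}}(\log \mathsf q,1)\subseteq\mathcal C_{\mathbb R}$ for the noiseless adder.

**Step 2: Simulation.** On the given MAC, take a sequence of inner codes over $\mathbb F$ with common rate $R\in(0,C)$ and vanishing error probability. Let $0<\delta<R$ and $r=\lfloor n(R-\delta)/\log \mathsf q\rfloor$. Draw an $\mathbb F_{\mathsf q}$-linear map $\mathsf G:\mathbb F^n\to\mathbb F_{\mathsf q}^r$ uniformly. Because the embeddings are injective,

$$\mathsf E\sum_{z\in\mathbb F_{\mathsf q}^r}\big(\mathsf P\{\mathsf Gu_k^n(M_k)=z\mid\mathsf G\}-\mathsf q^{-r}\big)^2\le2^{-nR}.$$

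This is the usual leftover hash computation. By Cauchy–Schwarz, we can fix $\mathsf G$ so that the total variation distances $\xi_k$ between the laws of $\mathsf Gu_k^n(M_k)$ and the uniform law satisfy $\sum_k\xi_k\le K2^{-n\delta/2}$.

Take an outer code of length $r$ from Step 1, with codewords $z_k(m_k')\in\mathbb F_{\mathsf q}^r$. Draw independent uniform dithers $b_k\in\mathbb F_{\mathsf q}^r$. To each outer message $m'_k$, independently assign an inner message drawn uniformly from

$$\{m_k:\mathsf Gu_k^n(m_k)=z_k(m'_k)\oplus b_k\},$$

using a fixed message if this set is empty. User $k$ transmits the assigned inner codeword.

Averaged over these choices, the transmitted inner messages are independent and within $\xi_k$ of uniform. The inner error probability therefore increases by at most $\sum_k\xi_k$. Fix a realization that does at least this well.

The receiver decodes the inner sum, applies $\mathsf G$, and subtracts the dithers. This gives $\bigoplus_kz_k(M_k')$, to which it applies the outer decoder. The outer rates are scaled by $r/n$, which can be made arbitrarily close to $C/\log \mathsf q$. Scaling $\mathcal R_{\mathsf{EP}}(\log \mathsf q,1)$ by this factor gives the stated region. ∎

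## V. Proof of Theorem 3

All random variables in this section are finitely supported in an abelian group. For independent $Z$ and $A$, define

$$\Delta[Z;A]:=H(Z+A)-H(A)=I(Z;Z+A).$$

This depends only on the two laws, and we always evaluate it on independent copies. Let $S=\sum_kV_k$, and let $S_j$ be the sum of $j$ independent copies of $S$.

### A. Dilation and Convolution

**Lemma 1.** *For independent $Z,A,B$ and integers $a,b$,*

- *(a)* $0\le\Delta[Z;A+B]\le\Delta[Z;A]\le\Delta[Z;A+B]+\Delta[B;A]$,
- *(b)* $\Delta[(a+b)Z;A+B]\le\Delta[aZ;A]+\Delta[bZ;B]$,
- *(c)* $\Delta[abZ;B]\le\Delta[aZ;A]+\Delta[bA;B]$.

*Proof.* The middle inequality in (a) is data processing, and is known as the Kaimanovich–Vershik–Madiman inequality. The last one restates $H(Z+A)\le H(Z+A+B)$.

For (b), the observations $aZ+A$ and $bZ+B$ are conditionally independent given $Z$. Hence

$$I(Z;(a+b)Z+A+B)\le I(Z;aZ+A,\,bZ+B)\le I(Z;aZ+A)+I(Z;bZ+B).$$

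For (c), two uses of (a) give $\Delta[abZ;B]\le\Delta[abZ;bA]+\Delta[bA;B]$. Moreover, $\Delta[abZ;bA]=I(Z;b(aZ+A))\le I(Z;aZ+A)$. ∎

By (a), $H(S_j)$ is nondecreasing and concave in $j$. The next lemma says that dilating by $b$ costs about as much as multiplying the number of summands by $b^2$. It is the source of the factor $\frac12$ in (4).

**Lemma 2.** *For integers $j,L,\lambda\ge1$ and $b\ge2$, with $N=4Lb^2j$,*

$$\Delta[\lambda V_1;S_j]\le\Big(1+\frac{\log\lambda}{\log b}\Big)\Big(1+\frac2L\Big)\big(H(S_N)-H(S_j)\big).$$

*Proof.* Put $\gamma=H(S_N)-H(S_j)$ and $t=j+Lbj$, so that $2bt\le N$. By concavity,

$$\Delta[V_1;S_t]\le\Delta[S_j;S_t]\le\frac j{t-j}\big(H(S_t)-H(S_j)\big)\le\frac\gamma{Lb}.\tag{7}$$

Write a positive integer $x$ as $ab+c$ with $0\le c<b$. Then

$$\begin{aligned}
\Delta[xV_1;S_j]&\overset{(i)}\le\gamma+\Delta[xV_1;S_{2bt}]\\
&\overset{(ii)}\le\gamma+\Delta[abV_1;S_{bt}]+\Delta[cV_1;S_{bt}]\\
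&\overset{(iii)}\le\gamma+\Delta[aV_1;S_j]+\Delta[bS_j;S_{bt}]+\Delta[cV_1;S_{bt}]\\
&\overset{(iv)}\le\gamma+\Delta[aV_1;S_j]+b\,\Delta[S_j;S_t]+c\,\Delta[V_1;S_t]\\
&\overset{(v)}\le\Delta[aV_1;S_j]+(1+2/L)\gamma.
\end{aligned}$$

Steps $(i)$, $(ii)$, and $(iii)$ use parts (a), (b), and (c) of Lemma 1, respectively. Step $(iv)$ splits $S_{bt}$ into $b$ copies of $S_t$ and applies (b) repeatedly, and step $(v)$ uses (7). Starting from $x=\lambda$, we reach $x=0$ after at most $1+\log\lambda/\log b$ iterations. ∎

### B. Fixed Weights

For a function $g$ on the nonzero vectors of $\mathbb Z_+^K$, write $\partial_kg(\mathbf s)=g(\mathbf s+\mathbf e_k)-g(\mathbf s)$. The following deterministic lemma is proved in the Appendix.

**Lemma 3 (Scale Averaging).** *Let $K\ge2$ and let $\alpha$ be a pmf with positive entries. Suppose that $g:\mathbb Z_+^K\setminus\{\mathbf 0\}\to\mathbb R$ has the following properties.*

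*(P1) Each $\partial_kg$ is nonnegative and nonincreasing in every coordinate.*

*(P2) For all nonzero $\mathbf s_1,\dots,\mathbf s_K\in\mathbb Z_+^K$ with sum $\mathbf s$,*

$$g(\mathbf s+\mathbf 1)-g(\mathbf s)\le\sum_k\alpha_k\,\partial_kg(\mathbf s_k).$$

*(P3) For all integers $j,L\ge1$ and $b\ge2$,*

$$(1+2/L)\big(g(4Lb^2j\mathbf 1)-g(j\mathbf 1)\big)\ge\log b.$$

*Then $g(\mathbf 1)-\sum_k\alpha_kg(\mathbf e_k)\ge\frac12H(\alpha)$.*

Define $\Gamma:=H(S)-\sum_k\alpha_kH(V_k)$. Each difference $H(S)-H(V_k)$ is nonnegative, so for $\alpha$ with positive entries,

$$0\le H(S)-H(V_k)\le\Gamma/\alpha_k.\tag{8}$$

**Lemma 4.** *Fix $K\ge2$, a pmf $\alpha$ with positive entries, and $0<\mu<\frac12H(\alpha)$. For all $\lambda$ above a threshold depending only on $\alpha$ and $\mu$, all independent $V_1,\dots,V_K$ satisfy*

$$\Gamma\ge\frac\mu{\log\lambda}\,\Delta[\lambda V_1;V_2].$$

*Proof.* Suppose that counterexamples exist for infinitely many $\lambda$. We use them to construct a function that contradicts Lemma 3.

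**Step 1: A minimizer.** For each such $\lambda$, put $\eta=\mu/\log\lambda$. Minimize

$$\Gamma-\eta\,\Delta[\lambda V_1;V_2]$$

over all tuples of laws supported within the supports of the counterexample. The minimum exists by compactness, and it is negative. From now on, $V_1,\dots,V_K$ denotes a minimizer. With $\nu=\Delta[\lambda V_1;V_2]/\log\lambda$, we have

$$0\le\Gamma<\mu\nu.\tag{9}$$

Let $T_1,\dots,T_K$ be independent of each other and of the $V_k$. Put $Q_k=V_k+T_k$, $Q=(Q_1,\dots,Q_K)$, and $I_k=I(V_k;Q_k)$. Given any value of $Q$, the $V_k$ are still independent, and their laws are feasible in the minimization. Averaging the minimality inequality over $Q$ gives

$$I(S;Q)\le\sum_k\alpha_kI_k+\eta\big(I(\lambda V_1+V_2;Q)-I_2\big)\le\sum_k\alpha_kI_k+\eta I_1,$$

where the last step uses $I(V_1,V_2;Q)=I_1+I_2$. Since $Q$ determines $S+\sum_kT_k$, we obtain

$$\Delta\Big[S;\sum_kT_k\Big]\le\sum_k\alpha_k\Delta[V_k;T_k]+\eta\,\Delta[V_1;T_1].\tag{10}$$

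**Step 2: A limit.** For nonzero $\mathbf s\in\mathbb Z_+^K$, let $V(\mathbf s)$ be an independent sum containing $s_k$ copies of each $V_k$. Define

$$g_\lambda(\mathbf s):=\frac{H(V(\mathbf s))-H(S)}\nu.$$

Let $\alpha_*=\min_k\alpha_k$. For any $i\ne k$, Lemma 1(a) and (8) give

$$\Delta[V_k;S]\le\Delta[V_k;V_i]\le H(S)-H(V_i)\le\Gamma/\alpha_*.$$

Also, $\min_kH(V_k)\le H(V(\mathbf s))\le H(S)+\sum_ks_k\Delta[V_k;S]$. By (8) and (9), it follows that

$$-\frac\mu{\alpha_*}\le g_\lambda(\mathbf s)\le\frac\mu{\alpha_*}\sum_ks_k.$$

These bounds do not depend on $\lambda$. Along a subsequence with $\lambda\to\infty$, the functions $g_\lambda$ therefore converge pointwise to some $g$. By (9),

$$g(\mathbf 1)-\sum_k\alpha_kg(\mathbf e_k)\le\mu<\tfrac12H(\alpha).\tag{11}$$

**Step 3: The three properties.** Since $\partial_kg_\lambda(\mathbf s)=\Delta[V_k;V(\mathbf s)]/\nu$, Lemma 1(a) gives (P1).

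For (P2), apply (10) with $T_k$ distributed as $V(\mathbf s_k)$ and divide by $\nu$. The extra term $\eta\,\partial_1g_\lambda(\mathbf s_1)$ tends to zero.

For (P3), Lemma 1(a) gives

$$\nu\log\lambda=\Delta[\lambda V_1;V_2]\le\Delta[\lambda V_1;S_j]+H(S_j)-H(V_2).$$

Apply Lemma 2 and divide by $\nu\log\lambda$ to get

$$1\le\Big(\frac1{\log\lambda}+\frac1{\log b}\Big)\Big(1+\frac2L\Big)\big(g_\lambda(4Lb^2j\mathbf 1)-g_\lambda(j\mathbf 1)\big)+\frac{g_\lambda(j\mathbf 1)-g_\lambda(\mathbf e_2)}{\log\lambda}.$$

Letting $\lambda\to\infty$ with $j,L,b$ fixed yields (P3). Thus (11) contradicts Lemma 3. ∎

### C. Arbitrary Weights

First fix $\alpha$. Variables of weight zero may be discarded, as this can only decrease $H(S)$. If one variable remains, (4) is trivial. Otherwise, relabel the remaining variables. Lemma 1(c) with $b=1$, together with (8), gives

$$d\log\lambda\le\Delta[\lambda V_1;V_1]\le\Delta[\lambda V_1;V_2]+\Delta[V_2;V_1]\le\Delta[\lambda V_1;V_2]+\Gamma/\alpha_1.$$

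For large $\lambda$, Lemma 4 then yields $\Gamma\big(1+\frac\mu{\alpha_1\log\lambda}\big)\ge\mu d$. Take $\mu$ close to $\frac12H(\alpha)$. This proves (4), with $\epsilon/2$ in place of $\epsilon$, for all $\lambda$ above a threshold depending only on $\alpha$ and $\epsilon$.

Next, choose an integer $N_0$ with $\log(1+K^2/N_0)\le\epsilon/2$. Let $\lambda_0$ be the largest threshold among the finitely many pmfs whose entries are multiples of $1/N_0$. The case $d=0$ is trivial, so assume $d>0$ and let $\pi_k\propto2^{2H(V_k)/d}$.

Round every entry of $\pi$, except one largest entry, down to a multiple of $1/N_0$, and give the remaining mass to that entry. The resulting pmf $\alpha$ satisfies $\alpha_k/\pi_k\le1+K^2/N_0$ for all $k$, so $D(\alpha\|\pi)\le\epsilon/2$. The inequality for this $\alpha$, combined with (6), gives (5). By (6) again, (5) gives (4) for every pmf. ∎

## VI. Proofs of Theorem 2 and Corollary 1

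### A. Proof of Theorem 2

The inner bound follows from Theorem 1, since $(C,\dots,C)\in\mathcal C_{\mathbb F_{\mathsf q}}$. For the outer bound, take a sequence of codes over $\mathbb R$ with rates $R_k$ and vanishing error probability. Note that $d\le1-\theta\le1$ by (3).

Choose $B>0$ with $K2^{-2B}\le2^\epsilon-1$. Fix the messages of all users with $R_k<C-B$ at values that do not increase the error probability. The receiver can subtract their contributions, so we remove these users. They satisfy

$$\sum_{k\text{ removed}}2^{2(R_k-C)/d}\le K2^{-2B}\le2^{\epsilon/d}-1.\tag{12}$$

If no user remains, we are done. Otherwise, $k$ ranges over the remaining users until the last display. Fano's inequality gives $H(W^n|Y^n)\le n\epsilon_n$ with $\epsilon_n\to0$, and we take $n$ large enough that $\epsilon_n\le1$.

**Step 1: Applying the EPI.** For a corruption pattern $e\in\{0,1\}^n$, let $x^{(e)}$ be the restriction of $x^n$ to the $n(e)$ positions where $e_i=0$. For each fixed $e$, consider the independent variables

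$$V_k=\big(X_k^{(e)},U_k^n\big)\in\mathbb F_{\mathsf q}^{n(e)}\times\mathbb R^n.$$

Injectivity gives $H(V_k)=H(U_k^n)\ge nR_k$. Multiplication by $\mathsf q$ annihilates the first component and is injective on the second. Thus $V_k+\mathsf qV_k'$ determines $X_k^{(e)}$, and

$$H(V_k+\mathsf qV_k')\ge H(X_k^{(e)})+H(V_k+\mathsf qV_k'\mid V_k)=H(X_k^{(e)})+H(V_k).$$

Hence $\dim_{\mathsf q}(V_k)\ge d(e):=\min_iH(X_i^{(e)})/\log \mathsf q$.

We now average over the actual pattern $E^n$, writing $x^{(E)}$ for the corresponding restriction. Given the other messages, $W^n$ determines $M_k$. Given $E^n$, the corrupted outputs are uniform and independent of all messages. Therefore

$$H(X_k^{(E)}|E^n)\ge I\big(M_k;Y^n\mid E^n,(M_i)_{i\ne k}\big)\ge n(R_k-\epsilon_n)\ge n(C-B-1).$$

By (3), each nonnegative quantity $n(e)\log \mathsf q-H(X_k^{(e)})$ has mean at most $n(B+2)$. Bounding their maximum by their sum gives

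$$n\ge\mathsf E\,d(E^n)\ge n\Big(d-\frac{K(B+2)}{\log \mathsf q}\Big).\tag{13}$$

The average of $H(\sum_kV_k)$ over the pattern is $\Lambda:=H(Y^{(E)},W^n|E^n)$. Suppose that $\mathsf q\ge\lambda_0(K',\epsilon/2)$ for all $K'\le K$. Apply (4) for each pattern, average, and use (13). For every pmf $\alpha$ on the remaining users,

$$\frac\Lambda n\ge\sum_k\alpha_kR_k+\frac d2H(\alpha)-\frac\epsilon4-\frac{K(B+2)\log K}{2\log \mathsf q}.\tag{14}$$

**Step 2: Locating the corrupted symbols.** Expanding $H(W^n,Y^n,E^n)$ in two orders gives

$$nh_2(\theta)+\Lambda+n\theta\log \mathsf q\le n\log \mathsf q+n\epsilon_n+H(E^n|W^n,Y^n).$$

By (3),

$$\Lambda\le nC+n\epsilon_n+H(E^n|W^n,Y^n).\tag{15}$$

We show that the last term is small. Bounding it first by $n$, and using $H(W^n)\ge n(C-B)$, we find that

$$H(E^n,Y^{(E)}|W^n)=H(E^n)+\Lambda-H(W^n)\le n(B+3).\tag{16}$$

Let $\tilde E^n$ be a conditionally independent copy of $E^n$ given $(W^n,Y^n)$. Let $\mathcal E$ and $\tilde{\mathcal E}$ be the supports of the two patterns, and put $\Theta=(\tilde E^n,Y^{(\tilde E)})$. By (16), $H(\Theta|W^n)\le n(B+3)$.

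Given $(W^n,E^n)$, the symbols $Y_{\mathcal E}$ are jointly uniform. On the other hand, $\Theta$ reveals all of them outside $\tilde{\mathcal E}$. Consequently,

$$\begin{aligned}
\mathsf E|\mathcal E|\log \mathsf q=H(Y_{\mathcal E}|W^n,E^n)&\le H(\Theta|W^n)+H(Y_{\mathcal E}|\Theta,E^n)\\
&\le n(B+3)+\mathsf E|\mathcal E\cap\tilde{\mathcal E}|\log \mathsf q.
\end{aligned}$$

The two patterns have the same law, so their expected Hamming distance is at most $n\rho$, where $\rho=2(B+3)/\log \mathsf q$. When $\rho\le1/2$,

$$H(E^n|W^n,Y^n)=H(E^n|W^n,Y^n,\tilde E^n)\le H(E^n|\tilde E^n)\le nh_2(\rho).\tag{17}$$

**Step 3: Conclusion.** Combine (14), (15), and (17), and let $n\to\infty$:

$$\sum_k\alpha_kR_k+\frac d2H(\alpha)\le C+h_2(\rho)+\frac\epsilon4+\frac{K(B+2)\log K}{2\log \mathsf q}.$$

The right-hand side is at most $C+\epsilon/2$ once $\mathsf q$ exceeds a threshold depending only on $K$ and $\epsilon$. Maximizing over $\alpha$ with (6) gives $\sum_k2^{2(R_k-C)/d}\le2^{\epsilon/d}$. Adding (12), we obtain

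$$\sum_{k=1}^K2^{2(R_k-C)/d}\le2\cdot2^{\epsilon/d}-1\le2^{2\epsilon/d}.$$

This inequality passes to the closure of the achievable rates. ∎

*Remark 3.* The proof uses the field only through the injectivity of multiplication by $\mathsf q$. The outer bound therefore holds for every field whose characteristic is not $\mathsf q$.

### B. Proof of Corollary 1

For $K=2$ and $d\le C$, the largest sum rate in $\mathcal R_{\mathsf{EP}}(C,d)$ is $2C-d$. By (3), $d\to1-\theta$. The formula for $\mathcal C_{\mathbb R}$ thus follows from Theorem 2.

For $\mathcal R_{\mathsf{JT}}$, take $U_k\sim\mathrm{Bin}(t,1/2)$ and $X_k=U_k\bmod \mathsf q$. As $t\to\infty$, the bound (1) tends to $C-\frac12$ for both users. It remains to bound the three parts of $\mathcal R_{\mathsf{JT}}$ from above, using $I(W;Y)\le I(X_1,X_2;Y)\le C$.

The multiple-access part has sum rate at most $C$, which is below $2C-1$ for large $\mathsf q$.

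For the continuous part, Shannon's EPI gives $2h(W)\ge h(U_1)+h(U_2)+\log|a_1a_2|+1$. Since $|a_1a_2|\ge\gcd(a_1,a_2)^2$, the sum rate is at most $2C-1$.

For the discrete part, we use Wang's extension [10] of Tao's inequality [9]. It implies that independent, finitely supported, integer-valued $A_1,A_2$ satisfy

$$H(A_1+A_2)\ge\tfrac12\big(H(A_1)+H(A_2)\big)+\tfrac12-o(1),$$

uniformly as $\min_kH(A_k)\to\infty$. Each bound in (1) is at most $C$. If their sum exceeds $2C-1$, then each exceeds $C-1$, so $H(U_k)\ge C-1\to\infty$. Taking $A_k=a_kU_k$ shows that the sum is at most $2C-1+o(1)$. ∎

## VII. Concluding Remarks

For a fixed number of users and a large prime field, we have determined the real computation capacity region of the symmetric adder up to a vanishing gap. The number of decoded field symbols per channel use plays the role of dimension.

Our proof uses compactness and gives no explicit value for $\mathsf q_0$. We do not know whether the gap is exactly zero on part of the boundary for large finite $\mathsf q$. A second open problem is the recovery of several real linear combinations, as in [1, Theorem 4 and Remark 5], which appears to require a matrix version of Theorem 3.

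## Appendix: Proof of Lemma 3

Put $f(t)=g(t\mathbf 1)$ and $\Gamma_t=f(t)-\sum_k\alpha_kg(t\mathbf e_k)$. We must show that $\Gamma_1\ge\frac12H(\alpha)$.

**Step 1: A bound on the increments.** Taking $\mathbf s_k=t\mathbf e_k$ in (P2) shows that $\Gamma_t$ is nonincreasing. Since $g$ is monotone,

$$0\le f(t)-g(t\mathbf e_k)\le\Gamma_1/\alpha_k.$$

Pass from $t\mathbf 1$ to $2t\mathbf 1$ one coordinate at a time. By (P1), the increase due to coordinate $k$ is at most

$$g(t\mathbf e_i+t\mathbf e_k)-g(t\mathbf e_i)\le f(t)-g(t\mathbf e_i)$$

for any $i\ne k$. Thus $f(2t)-f(t)\le A:=K\Gamma_1/\min_k\alpha_k$.

Property (P1) also makes $f$ concave. With $u=\lceil t/2\rceil$, we get $f(t+1)-f(t)\le(f(2u)-f(u))/u\le2A/t$. Therefore

$$0\le\partial_kg(\mathbf s)\le\frac{2A}{\min_is_i}\qquad\text{for }\mathbf s\ge\mathbf 1.\tag{18}$$

**Step 2: Averaging over scales.** Fix a free ultrafilter on the integers $T\ge2$. For bounded measurable $\varphi:(0,\infty)\to\mathbb R$, let $\langle\varphi\rangle$ be the limit along this ultrafilter of

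$$\frac1{\ln T}\int_1^T\varphi(\tau)\,\frac{\mathrm d\tau}\tau.$$

This functional is linear and positive, and equals $\lim_{\tau\to\infty}\varphi(\tau)$ whenever that limit exists. It is unchanged when $\varphi(\tau)$ is replaced by $\varphi(c\tau)$ for $c>0$.

For $\mathbf x\in(0,\infty)^K$, define

$$J_k(\mathbf x):=\big\langle\tau\,\partial_kg(\lceil\tau\mathbf x\rceil)\big\rangle,\qquad G(\mathbf x):=\big\langle g(\lceil\tau\mathbf x\rceil)-f(\lceil\tau\rceil)\big\rangle.$$

Both functions of $\tau$ are bounded, by (18). Each $J_k$ is nonincreasing in every coordinate, and scale invariance gives $J_k(c\mathbf x)=J_k(\mathbf x)/c$. These two facts imply that $J_k$ is continuous, since every point close enough to $\mathbf x$ lies between $(1-\delta)\mathbf x$ and $(1+\delta)\mathbf x$.

Moving from $\lceil\tau\mathbf x\rceil$ to $\lceil\tau(\mathbf x+\delta\mathbf e_k)\rceil$ takes $\tau\delta+O(1)$ unit steps. By (P1) and (18),

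$$\delta J_k(\mathbf x+\delta\mathbf e_k)\le G(\mathbf x+\delta\mathbf e_k)-G(\mathbf x)\le\delta J_k(\mathbf x).$$

Hence $G$ is continuously differentiable, with gradient $(J_1,\dots,J_K)$.

**Step 3: The direction of the gradient.** Let $\beta$ be any pmf with positive entries, and apply (P2) with $\mathbf s_k=\lceil\tau\beta_k\mathbf x\rceil$. For fixed $\delta>0$ and large $\tau$, their sum satisfies $\mathbf s+\mathbf 1\le\lceil\tau(1+\delta)\mathbf x\rceil$. By (P1) and (P2),

$$\sum_k\partial_kg(\lceil\tau(1+\delta)\mathbf x\rceil)\le g(\mathbf s+\mathbf 1)-g(\mathbf s)\le\sum_k\alpha_k\,\partial_kg(\lceil\tau\beta_k\mathbf x\rceil).$$

Multiply by $\tau$, average, and let $\delta\to0$. The homogeneity of $J_k$ gives

$$\sum_kJ_k(\mathbf x)\le\sum_k\frac{\alpha_k}{\beta_k}J_k(\mathbf x).$$

Equality holds at $\beta=\alpha$, so $\alpha$ is an interior minimizer of the right-hand side over the simplex. The first-order condition says that $J_k(\mathbf x)/\alpha_k$ does not depend on $k$.

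The gradient of $G$ is thus everywhere a multiple of $\alpha$. It follows that $G$ is constant on each convex slice $\{\mathbf x>\mathbf 0:\alpha\cdot\mathbf x=c\}$, and this slice contains $c\mathbf 1$. Scale invariance also gives $G(cc'\mathbf 1)=G(c\mathbf 1)+G(c'\mathbf 1)$. By continuity, there is a constant $\kappa$ such that

$$G(\mathbf x)=\kappa\log(\alpha\cdot\mathbf x).\tag{19}$$

**Step 4: The constant.** Average (P3) with $j=\lceil\tau\rceil$. Rounding contributes $O(1/\tau)$ by (18), so

$$(1+2/L)\,\kappa\log(4Lb^2)\ge\log b.$$

Letting $b\to\infty$ and then $L\to\infty$ gives $\kappa\ge\frac12$.

Finally, for $\delta>0$, the monotonicity of $\Gamma_t$ and of $g$ gives

$$\Gamma_1\ge\Gamma_{\lceil\tau\rceil}\ge f(\lceil\tau\rceil)-\sum_k\alpha_k\,g\big(\lceil\tau(\mathbf e_k+\delta\mathbf 1)\rceil\big).$$

Averaging and using (19), we obtain $\Gamma_1\ge-\kappa\sum_k\alpha_k\log(\alpha_k+\delta)$. As $\delta\to0$, this becomes $\Gamma_1\ge\kappa H(\alpha)\ge\frac12H(\alpha)$. ∎
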